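# Active Learning of Symbolic Mealy Automata from Arbitrary Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Irie, Waga and Suenaga learn a symbolic Mealy automaton with $n$ states using $n+K$ equivalence queries, provided that every counterexample is built from $K$ essential input characters. We remove this condition on the oracle and replace $K$ by the cost of identifying the tests that occur in the guards. Suppose that the guards respect one of $2^\ell$ candidate partitions of the alphabet, and that this partition has $\kappa$ cells. For every $q\ge2$ and every oracle, our algorithm makes at most $n+2\ell/\log q$ equivalence queries and examines $O(q(\kappa+\ell))$ characters. Over every infinite Boolean algebra, the resulting trade-off with output queries is optimal up to constant factors when $\ell\le\kappa$ and $n,q\le\kappa^{O(1)}$. For guards built from $k$ linear forms over $\mathbb Q^d$, with $d$ fixed, we obtain a polynomial-time algorithm with $n+dk$ equivalence queries. This number is exactly optimal for $n=1$.

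## 1 Introduction

In *active automata learning*, a learner reconstructs a hidden state machine by questioning an oracle. Following Angluin [1], it may ask for the output on a chosen word. It may also submit a hypothesis in an *equivalence query* and receive a counterexample if the hypothesis is wrong. Equivalence queries are the harder kind to implement, so their number is of particular interest.

A *symbolic Mealy automaton* (s-MA) reads characters from a large or infinite domain, and its transitions are guarded by predicates. Irie, Waga and Suenaga [14] introduced the algorithm $\Lambda^*_M$ for this model. Their main theorem assumes that all counterexamples are words over a finite set of $K$ *essential input characters*. Under this assumption, $\Lambda^*_M$ terminates after at most $n+K$ equivalence queries, where $n$ is the number of states.

This bound is attractive because it is a sum: the alphabet is paid for once, rather than at every state. It has two limitations:

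*i)* The oracle controls $K$. A single threshold over the naturals can cost arbitrarily many equivalence queries.

*ii)* Even with the most helpful oracle, $K$ can be much larger than the number of tests in the guards. With $k$ thresholds in $d$ dimensions, it can be close to $k^d$.

**Contribution: an additive bound for every oracle.** We present an algorithm $\Lambda_{\mathrm{sel}}$ that keeps the additive form and addresses both limitations. A component called a *selector* chooses finitely many characters and assigns one of them to every input as its representative. Each counterexample then reveals a new state or a wrongly represented character.

A wrongly represented character tells us something about the tests in the guards, and this information stays valid when more states are discovered. Once the tests are known, output queries can determine how they are combined. Our main selector separates these two costs by a weighted vote among candidate partitions. A candidate is discarded for a wrong vote but is only slightly penalized for abstaining.

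Our results are as follows.

- $\Lambda_{\mathrm{sel}}$ terminates against every oracle whenever the individual tests are learnable. It makes at most $n+\min\{K,\mu\}$ equivalence queries, where $\mu$ is the total number of mistakes needed to learn each test once (Theorem 10).
- We give a trade-off between equivalence and output queries (Theorem 11), together with lower bounds for all learners over all infinite Boolean algebras (Proposition 13). A lower bound independent of the algebra was left open in [14].
- For linear rational arithmetic in fixed dimension $d$, we learn in polynomial time with $n+dk$ equivalence queries. This number does not depend on the size of the coefficients (Theorem 15). Over the integers, such independence is impossible (Proposition 16).

### 1.1 Related Work

| | Counterexamples | Equivalence queries |
|---|---|---|
| $\Lambda^*_M$ [14] | over $K$ characters | $n+K$ |
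| MAT* [2] | arbitrary | those of a guard learner, for every transition |
| Halving [7] on whole s-MAs with binary outputs | arbitrary | $O((\ell+\kappa n\log 2n)/\log q)$ |
| Theorem 10 | arbitrary | $n+\min\{K,\mu\}$ |
| Theorem 11 | arbitrary | $n+\min\{K,2\ell/\log q\}$ |
| Theorem 15 | arbitrary | $n+dk$ |

*Table 1. Equivalence queries for learning symbolic automata.*

In [14], Irie et al. extend the algorithm $\Lambda^*$ of Drews and D'Antoni [8]. Their lower bound concerns only their own algorithm over the interval algebra.

In [2], Argyros and D'Antoni allow arbitrary counterexamples, but run a separate predicate learner for each pair of states. Ordered alphabets are treated in [19] and the rational line in [11]. In [13], Huang and Peleska learn symbolic machines when a suitable input partition is given in advance.

In [12], Howar et al. use each counterexample to refine either the states or an alphabet abstraction. Section 3.1 uses their idea, together with discrimination trees [15] and binary search on counterexamples [20]. We claim no novelty for that layer. The new results concern the choice of characters and the number of refinements.

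In [4, 6], Ben-David, Bshouty and Kushilevitz, and then Bshouty, learn arbitrary functions of several concepts of constant VC dimension. Our branching selector adapts Bshouty's idea of running a base learner on all possible label histories. These algorithms use only equivalence queries, so they can need one for each cell.

In [7], Bshouty et al. trade equivalence queries for membership queries by a generalized halving algorithm. Applied to whole s-MAs, it also spends equivalence queries on the transition table. Our voting selector avoids this by combining their rule with multiplicative weights [18] for abstentions. Mistakes and abstentions are traded against each other in a different model in [21].

## 2 Preliminaries

Logarithms have base 2, and $\epsilon$ is the empty word. We fix a Boolean algebra of predicates over a domain $D$ of characters. We identify a predicate with its set of characters and with its characteristic function. We assume that we can evaluate predicates, combine them, decide satisfiability and find a satisfying character. A *partition* is a finite set of disjoint non-empty predicates, called *cells*, that cover $D$.

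### 2.1 Symbolic Mealy Automata

**Definition 1 (s-MA).** An s-MA has finitely many states, one of them initial, and finitely many transitions. Each transition carries a predicate, its *guard*, and an output from a finite set $\Gamma$. The guards leaving any state form a partition. For $w\in D^+$, we write $M(w)$ for the last output of the s-MA $M$ on $w$.

Throughout, $M$ is the target, and $n$ is the least number of states of an s-MA with the same outputs. An *output query* returns $M(w)$. An *equivalence query* on an s-MA $H$ returns "true" or a word $w$ with $H(w)\ne M(w)$. A learner stops when it receives "true". We write $E$ for the number of equivalence queries and $m$ for the length of the longest counterexample.

### 2.2 The $\Lambda^*_M$ Algorithm

$\Lambda^*_M$ learns a Mealy automaton over the set $\Sigma_E$ of characters seen so far. It then builds guards with a *partitioning function*, which extends disjoint finite sets to disjoint predicates. We use such a function only to obtain a predicate separating two given characters.

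The learnability and "follow" assumptions of [14] require all counterexamples to lie in $(\Sigma_E^{\mathit{final}})^+$ for a finite set $\Sigma_E^{\mathit{final}}$.

**Theorem 2 ([14]).** *Under these assumptions, let $K=|\Sigma_E^{\mathit{final}}|$. Then $\Lambda^*_M$ terminates with at most $n+K$ equivalence queries and at most $(K+m+1)n^2+(2m+K+1)Kn+mK^2$ output queries.*

From now on, $K$ is the size of any set containing all characters of all counterexamples. We allow $K=\infty$.

Both limitations in Section 1 already occur with one state. For *i)*, take the guard $[1,\infty)$ and the interval partitioning function of [14], and start from the character 0. For any $N$, the oracle can return $N,N-1,\dots,1$ in turn.

For *ii)*, let $D$ be finite and fix a partition with $\kappa$ cells. There are $2^\kappa$ one-state targets with binary outputs that are constant on the cells. The result of $\Lambda^*_M$ on such a target is determined by $\Sigma_E$ and its outputs, and there are at most $(2|D|+1)^j$ labelled sets of size at most $j$. Hence some target requires $|\Sigma_E|\ge\kappa/\log(2|D|+1)$, whichever oracle is used. With $k/d$ thresholds on each of $d$ coordinates, we have $\kappa\ge(k/d)^d$.

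### 2.3 Abstractions and Learnability of Tests

**Definition 3 (Abstraction).** Characters $a,b$ are *interchangeable* if $M(uav)=M(ubv)$ for all $u,v\in D^*$. A partition is an *abstraction* of $M$ if any two characters in the same cell are interchangeable. Predicates $\alpha_1,\dots,\alpha_k$, called *tests*, *generate* $M$ if their non-empty minterms form an abstraction.

In particular, tests generate $M$ if every guard is a Boolean combination of them, of any size.

**Definition 4 (Predicate Learner).** A *predicate learner* is a computable map $A$ from $D^*$ to predicates. We read $A(\sigma)$ as its conjecture after being corrected on the characters of $\sigma$. A sequence $y_1y_2\cdots$ is a *mistake sequence* for $\alpha$ if $A(y_1\cdots y_{i-1})(y_i)\ne\alpha(y_i)$ for all $i$. We call $\alpha$ *$A$-learnable* if it has no infinite mistake sequence. We let $\mu_A(\alpha)$ be the supremum of the lengths of its mistake sequences.

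**Example 5.** For tests $x=c$, take $A(\epsilon)=\bot$ and $A(\sigma y)=\{y\}$. Then $\mu_A=1$. For tests $x\ge c$ over $\mathbb N$, take $A(\epsilon)=\bot$ and $A(\sigma y)=[y,\infty)$. Mistake sequences then decrease strictly, so they are finite. If the predicates can be enumerated as $\psi_0,\psi_1,\dots$, then $A(\sigma)=\psi_{|\sigma|}$ makes every predicate learnable, as in Gold's enumeration method [9].

## 3 Active Learning from Arbitrary Counterexamples

We first reduce learning an s-MA to choosing representatives, and then give two ways of choosing them. Full proofs are in Appendix A.

### 3.1 Discrimination Tree and Algorithm Description

The learner keeps a set $S$ of words with $\epsilon\in S$, and a binary tree whose leaves are the words of $S$. Each inner node has a label $(v,o)\in D^+\times\Gamma$. To *sift* a word $w$, start at the root, and at each node go left if $M(wv)=o$ and right otherwise. The leaf reached is $\mathrm{sift}(w)$. We maintain $\mathrm{sift}(s)=s$ for all $s\in S$.

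The learner also keeps a list $X$ of characters, which may contain repetitions. All answers are cached.

**Definition 6 (Column).** The *column* of a character $a$ is
$$\mathrm{col}(a)=\big(\mathrm{sift}(sa),\,M(sa)\big)_{s\in S}.$$

If $\mathrm{col}(a)\ne\mathrm{col}(b)$, the queries that compute these columns exhibit words $u,v$ with $M(uav)\ne M(ubv)$. Thus interchangeable characters have equal columns at all times.

**Definition 7 (Selector, Conflict).** A *selector* is a procedure that may append characters to $X$, read their columns and make output queries. It returns a map $\rho\colon D\to X$ whose fibres are predicates. A character $a$ is a *conflict* if $\mathrm{col}(a)\ne\mathrm{col}(\rho(a))$.

The hypothesis $H_\rho$ has states $S$ and initial state $\epsilon$. On reading $a$ in state $s$, it outputs $M(s\rho(a))$ and moves to $\mathrm{sift}(s\rho(a))$. Its guards are the non-empty fibres of $\rho$, so it is an s-MA.

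**Lemma 8 (Counterexample Analysis).** *Given a counterexample $w$ to $H_\rho$, the learner can add a word to $S$ or find a conflict among the characters of $w$. This takes at most $1+\lceil\log m\rceil$ output queries and one sift.*

**Algorithm 1: $\Lambda_{\mathrm{sel}}$**

1. Set $S=\{\epsilon\}$ and let $X$ be empty.
2. Call the selector to obtain $\rho$.
3. If some member $a$ of $X$ is a conflict, go to line 6.
4. Make an equivalence query on $H_\rho$. If the answer is "true", return $H_\rho$.
5. Apply Lemma 8. If $S$ grows, go to line 2. Otherwise, let $a$ be the conflict found.
6. Append $a$ to $X$, report it to the selector, and go to line 2.

**Theorem 9 (Reduction).** *Suppose that every call of the selector returns and that at most $C<\infty$ conflicts are reported. Then $\Lambda_{\mathrm{sel}}$ returns a correct s-MA with $n$ states, and $E\le n+\min\{K,C\}$. If $X$ has final length $t$, the columns and the counterexample analysis cost at most*
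$$(t+1)n^2+E(1+\lceil\log m\rceil)$$
*output queries.*

### 3.2 Termination and Complexity of $\Lambda_{\mathrm{sel}}$

A *refining* selector keeps a partition, initially $\{D\}$, and refines it after each conflict. When called, it appends one character from every cell that contains no member of $X$. It then maps each character to the first member of $X$ in its cell.

The **branching selector** for a predicate learner $A$ is a refining selector. It keeps a finite set $G$ of words, initially $\{\epsilon\}$, and always refines its partition by all $A(\sigma)$ with $\sigma\in G$. After a conflict $a$, it replaces $G$ by $G\cdot\{\epsilon,a,\rho(a)\}$. It also refines by a predicate separating $a$ from $\rho(a)$.

**Theorem 10 (Termination).** *With the branching selector, $\Lambda_{\mathrm{sel}}$ terminates if (a) $K$ is finite, or (b) $M$ is generated by $A$-learnable tests. For every oracle and all tests $\alpha_1,\dots,\alpha_k$ generating $M$,*
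$$E\le n+\min\Big\{K,\ \sum_{i=1}^k\mu_A(\alpha_i)\Big\}.$$

*Proof (Sketch).* Some test $\alpha_i$ separates a conflict from its representative, while every current conjecture treats the two alike. One of them therefore extends a mistake sequence for $\alpha_i$ stored in $G$. ∎

The assumptions of Theorem 2 imply case (a). Case (b) assumes nothing about the oracle, and Example 5 shows that it can be met in every enumerable algebra. The learner need not know $n$, $k$ or the mistake bounds.

The branching selector may examine very many characters. The **voting selector** controls their number. It is given integers $\ell,\kappa\ge1$ and $q\ge2$, and a family $\mathcal F$ of at most $2^\ell$ partitions. Each partition starts with weight 1. We write $W$ for the current total weight and put $\eta=\min\{1,\ell/\kappa\}$.

- **Votes.** On a character $a$, a partition votes for the current column of the first member of $X$ in the cell of $a$. It abstains if there is none. We call $a$ *settled* if one column receives weight greater than $(1-1/q)W$.
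- **Selection.** While some character is unsettled, append one such character to $X$. Then let $\rho(a)$ be the first member of $X$ whose column wins the vote on $a$.
- **Update.** Whenever a character $a$ is appended, here or in line 6, consider the votes on $a$ just beforehand. A partition that voted for a column other than $\mathrm{col}(a)$ gets weight 0. A partition that abstained has its weight multiplied by $1-\eta/2$.

**Theorem 11 (Query Complexity).** *Suppose that $\mathcal F$ contains an abstraction of $M$ with at most $\kappa$ cells. With the voting selector, $\Lambda_{\mathrm{sel}}$ terminates against every oracle. It makes*
$$E\le n+\min\{K,\ 2\ell/\log q\}$$
*equivalence queries and at most*
$$3q\max\{\kappa,\ell\}\,n^2+E(1+\lceil\log m\rceil)$$
*output queries.*

For example, $k$ tests of $b$ bits each give $\ell=kb$. The number of cells may be as large as $2^k$, but it does not enter the bound on $E$.

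Using the experts of Ben-David et al. [5], we can replace $\mathcal F$ by a predicate learner. This covers infinite classes of tests. It recovers the bound of Theorem 10 up to a constant factor, with almost linearly many characters.

**Corollary 12.** *Let $A$, $\mu$, $\kappa$ and $0<\theta\le1$ be given, and put $z=\kappa+\mu+1$. Suppose that $M$ is generated by tests with at most $\kappa$ non-empty minterms and $\sum_i\mu_A(\alpha_i)\le\mu$. Then $M$ can be learned against every oracle with $E\le n+36(\mu+1)/\theta$ equivalence queries and $O(n^2z^{1+\theta}\log z+E\log 2m)$ output queries.*

We now turn to lower bounds. The learner may be randomized, use unlimited time, submit arbitrary hypotheses, and know $n$ and the candidate partitions.

**Proposition 13 (Lower Bound).** *Let the algebra have partitions with arbitrarily many cells. In each case below, there is a family $\mathcal F$ of partitions with at most $\kappa$ cells each that has the following property. For every learner with at most $Q\ge1$ output queries, some oracle and some target force the stated expected number of equivalence queries. The target has at most $n$ states and an abstraction in $\mathcal F$.*

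1. *If $n\ge3$, $\ell\le\kappa$ and $Q\le q\kappa n^2$, then $|\mathcal F|\le2^\ell$, and the number is at least $\frac12\lfloor\ell/\log(512q)\rfloor$.*
2. *If $\kappa\ge3$, then $|\mathcal F|=1$, and the number is at least $\frac12\lfloor(n-1)/c\rfloor$, where $c=\lceil\log(16Q)/\log(\kappa-1)\rceil$.*
3. *If $n\ge17$ and $Q\le(\kappa-1)n^2/256$, then $|\mathcal F|=1$, and the number is at least $(\kappa-1)n/8$.*

*The learner need only respect the budget $Q$ while all counterexamples have length at most $n$.*

Let $\ell\le\kappa$ and $n,q\le\kappa^{O(1)}$. By items 1 and 2, a budget of $O(q\kappa n^2)$ output queries requires $\Omega(n+\ell/\log q)$ equivalence queries, which matches Theorem 11. Item 3 shows that a budget of smaller order than $\kappa n^2$ forces a product in place of the sum. Items 2 and 3 are finite-alphabet bounds in the tradition of [3, 16, 23], included to complete the comparison.

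## 4 Polynomial-Time Instances

The selectors above need not run in polynomial time. For two numerical algebras, we give refining selectors that do.

### 4.1 Products of Interval Algebras

The first selector uses the search of Goldberg et al. [10] for a side of a box.

**Proposition 14.** *Let $D=\mathbb N^d$, and let $M$ be generated by $k$ tests of the form $x_j\ge c$ with $\kappa$ non-empty minterms. Let $N\ge1$ bound the numbers in the counterexamples. Then $M$ can be learned with $E\le n+k$ equivalence queries and at most*
$$(\kappa+k+1)n^2+k\lceil\log dN\rceil+E(1+\lceil\log m\rceil)$$
*output queries. The time is polynomial in $n,\kappa,k,d,m$ and $\log N$.*

This covers both practical benchmarks of [14], once floating-point values are numbered in increasing order. Table 2 counts the thresholds in the guards printed there. Its last column is a worst-case guarantee, not a measurement.

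| Benchmark | $n$ | $k$ | $E$ reported in [14] | Bound for every oracle |
|---|---|---|---|---|
| MH | 5 | $1+1+3+3$ | 36 | 13 |
| ATGS | 16 | $4+30$ | 66 | 50 |

*Table 2. Equivalence queries for the benchmarks of [14].*

### 4.2 Linear Arithmetic

For $x\in\mathbb Q^d$, write $\hat x=(1,x)$. A *$b$-bit form* is a non-zero vector $c\in\mathbb Z^{d+1}$ whose entries have absolute value at most $2^b$. Forms *generate* $M$ if their tests $c\cdot\hat x<0$ and $c\cdot\hat x=0$ do.

A hidden hyperplane may affect the guards at only a few isolated points, so a local search need not recover it. We instead show that every conflict yields a new affinely independent point on some hidden hyperplane.

**Theorem 15.** *Fix $d$, let $D=\mathbb Q^d$, and let $b$ be given. An s-MA generated by $k$ unknown $b$-bit forms can be learned against every oracle with at most $n+dk$ equivalence queries. The time and the number of output queries are polynomial in $n$, $k$, $b$ and the bit size of the largest counterexample.*

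**Proposition 16 (Lower Bound).** *Consider one-state targets generated by at most $k$ forms of $b$ bits, and a learner with at most $Q\ge1$ output queries.*

1. *Over $\mathbb Q^d$, if $k(Q+d)<\lfloor2^b/k\rfloor$, it needs $dk+1$ equivalence queries in the worst case.*
2. *Over $\mathbb Z^2$, on some target its expected number of equivalence queries is at least*
$$\frac12\Big\lfloor\frac k3\Big\rfloor\min\Big\{\Big\lfloor\frac k3\Big\rfloor,\ \Big\lfloor\frac{b-\log k}{\log(16Q)}\Big\rfloor\Big\}.$$

By item 1, no polynomial-time learner improves on Theorem 15 for $n=1$ and large $b$. For $b\le k$ and $k^3\le Q\le2^{b/2-4}$, item 2 gives $\Omega(kb/\log Q)$. This matches Theorem 11 with $\ell=O(kb)$ and $\kappa=O(k^2)$.

## 5 Conclusions and Future Work

An additive bound on equivalence queries does not need a helpful oracle. It is enough to pay for each state and for identifying each test, because output queries can determine how the tests are combined.

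The general results bound queries only. Their running time and guards may be very large, and they can use more output queries than $\Lambda^*_M$ when $\kappa$ greatly exceeds $K$. It remains open which algebras admit the trade-off of Theorem 11 in polynomial time. A concrete case is to reduce the $O(k^{d^2})$ characters used in the proof of Theorem 15 to $O(k^d)$. We have not implemented the algorithms.

## A Omitted Proofs

### A.1 Proofs of Lemma 8 and Theorem 9

*Proof of Lemma 8.* Let $w=a_1\cdots a_j$ and $o=H_\rho(w)$. Let $s_0,\dots,s_j$ be the run of $H_\rho$ on $w$. For $0\le i<j$, put
$$\gamma_i=M(s_ia_{i+1}\cdots a_j).$$
We know that $\gamma_0\ne o$. Query $\gamma_{j-1}$. If it differs from $o=M(s_{j-1}\rho(a_j))$, then $a_j$ is a conflict.

Otherwise, binary search finds $1\le i<j$ with $\gamma_{i-1}\ne o$ and $\gamma_i=o$, using at most $\lceil\log m\rceil$ queries. Put $s=s_{i-1}$, $a=a_i$ and $v=a_{i+1}\cdots a_j$. Then $M(sav)\ne o=M(s_iv)$.

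Now sift $sa$. If the result differs from $s_i=\mathrm{sift}(s\rho(a))$, then $a$ is a conflict. If the result is $s_i$, then $sa\notin S$: otherwise $sa=\mathrm{sift}(sa)=s_i$, contradicting $M(sav)\ne M(s_iv)$. Replace the leaf $s_i$ by a node $(v,o)$ with left child $s_i$ and right child $sa$. Every word in the enlarged set $S$ sifts to itself. ∎

*Proof of Theorem 9.* Two distinct words of $S$ are separated by the suffix at their lowest common ancestor. They therefore reach different states in every s-MA for $M$, so $|S|\le n$.

Each pass through the loop, except the last, enlarges $S$ or reports a conflict. Hence the algorithm stops. Its result is correct and has at most $n$ states, so it has exactly $n$.

At most $n-1$ counterexamples enlarge $S$. Every other counterexample contains a conflict. By line 3, this character is not yet in $X$, and line 6 adds it. There are thus at most $\min\{K,C\}$ such counterexamples. Counting the final query gives the bound on $E$.

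The tree grows only at its leaves and has at most $n-1$ inner nodes. Each pair $(s,x)\in S\times X$ therefore costs at most $n$ output queries over the whole run, which gives $tn^2$ in total. A sift in Lemma 8 that finds a conflict is included in this count. The other sifts cost at most $(n-1)^2$ together. The rest of the analysis costs at most $1+\lceil\log m\rceil$ per counterexample. ∎

### A.2 Proof of Theorem 10

Each call returns, since it handles finitely many predicates.

Whenever the selector returns, each cell contains exactly one member of $X$. Indeed, the selector adds characters only to cells without one, and a conflict is immediately separated from the member of its cell. So $\rho$ is the identity on $X$, and line 3 never finds a conflict. Every conflict is then a new character from a counterexample. This gives $C\le K$, and case (a) follows from Theorem 9.

Now let $\alpha_1,\dots,\alpha_k$ generate $M$. For the analysis, we maintain a mistake sequence $\sigma_i\in G$ for each $\alpha_i$, starting from $\sigma_i=\epsilon$.

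Let $a$ be a conflict and $r=\rho(a)$. These characters are not interchangeable, so $\alpha_i(a)\ne\alpha_i(r)$ for some $i$. They lie in one cell, so $A(\sigma_i)(a)=A(\sigma_i)(r)$. Hence $A(\sigma_i)$ disagrees with $\alpha_i$ on some $y\in\{a,r\}$. The word $\sigma_iy$ is a mistake sequence for $\alpha_i$ and belongs to the updated $G$. Replace $\sigma_i$ by it.

The number of conflicts thus equals $\sum_i|\sigma_i|$, which is at most $\sum_i\mu_A(\alpha_i)$. Infinitely many conflicts would give an infinite mistake sequence for some $\alpha_i$, which case (b) excludes. Theorem 9 completes the proof. ∎

### A.3 Proofs of Theorem 11 and Corollary 12

We analyze a slightly more general vote. For every list $X$, an *expert* specifies a map from $D$ to a finite set of *names*, whose fibres are predicates. An entry of $X$ keeps the name it had just before it was appended.

On a character $a$, the expert votes for the column of the first entry with the same name as $a$. It abstains if there is none. A partition is the expert that names each character by its cell.

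Votes are constant on the common refinement of the experts' current fibres. Hence we can find an unsettled character if one exists, and the fibres of $\rho$ are predicates.

An expert is *faithful* on a list if it uses at most $\kappa$ names on the entries, and entries with equal names are interchangeable.

**Lemma 17.** *Let $T=3q\max\{\kappa,\ell\}$. Suppose that there are at most $2^\ell$ experts, and that every list of length at most $T$ has a faithful expert. Then $X$ always has length less than $T$, and at most $2\ell/\log q$ conflicts are reported.*

*Proof.* Consider a moment at which $X$ has length $t\le T$, and let $C$ of its entries be reported conflicts.

An expert faithful on $X$ has never voted wrongly on an appended character, because interchangeable characters have equal columns at all times. It has abstained on at most $\kappa$ of them. By convexity, $1-\eta/2\ge2^{-\eta}$ for $0\le\eta\le1$. Therefore
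$$W\ge(1-\eta/2)^\kappa\ge2^{-\eta\kappa}\ge2^{-\ell}.\tag{1}$$

Suppose that an unsettled character $a$ is appended. Experts of total weight at least $W/q$ did not vote for $\mathrm{col}(a)$, and each of them loses at least a fraction $\eta/2$ of its weight. So $W$ is multiplied by at most $1-\eta/(2q)$.

Suppose that a conflict $a$ is appended. Neither the tree nor $X$ has changed since $\rho$ was computed. Weight greater than $(1-1/q)W$ therefore voted for $\mathrm{col}(\rho(a))\ne\mathrm{col}(a)$. So $W$ is multiplied by at most $1/q$, which is also at most $1-\eta/(2q)$.

Initially $W\le2^\ell$. Together with (1), this gives
$$2^{-\ell}\le2^\ell q^{-C}\qquad\text{and}\qquad 2^{-\ell}\le2^\ell e^{-t\eta/(2q)}.$$
Thus $C\le2\ell/\log q$. Since $\ell/\eta=\max\{\kappa,\ell\}$, we also have $t\le(4\ln2)\,q\max\{\kappa,\ell\}<T$. The list never reaches length $T$, so both bounds hold throughout the run. ∎

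*Proof of Theorem 11.* The abstraction in $\mathcal F$ is faithful on every list. By Lemma 17, every call of the selector returns, $t+1\le T$, and $C\le2\ell/\log q$. The selector makes no queries other than those for columns. Apply Theorem 9. ∎

*Proof of Corollary 12.* Remove repeated tests. At most one remaining test equals $A(\epsilon)$, and every other has $\mu_A\ge1$. So there are at most $\mu+1$ tests. Put
$$q=\lceil z^\theta\rceil,\qquad y=qz,\qquad \ell=6(\mu+1)\lceil\log y\rceil,\qquad T=3q\max\{\kappa,\ell\}.$$

We use one expert for each $k\in\{0,\dots,\mu+1\}$ and each set $F\subseteq\{1,\dots,k\}\times\{1,\dots,T\}$ with $|F|\le\mu$. Given $x_1,\dots,x_{t-1}$, let $\sigma_i$ be the subsequence of those $x_j$ with $(i,j)\in F$. The expert names $a$ by a vector of $k$ bits. The $i$-th bit is $A(\sigma_i)(a)$, flipped if $(i,t)\in F$.

Fix a list of length at most $T$. For each test $\alpha_i$, run $A$ along the list, extending its argument only when its conjecture disagrees with $\alpha_i$. Let $F$ record these mistakes. Then $|F|\le\mu$, and the corresponding expert names each $x_j$ by $(\alpha_i(x_j))_i$. This expert is faithful.

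We have $y\ge4$ and $T\le18y^2$, so $(\mu+1)T+1\le18y^3\le y^6$. The number of experts is therefore at most
$$(\mu+2)\big((\mu+1)T+1\big)^\mu\le y^{6(\mu+1)}\le2^\ell.$$
Finally, $2\ell/\log q\le12(\mu+1)(2+1/\theta)\le36(\mu+1)/\theta$ and $T=O(z^{1+\theta}\log z)$. Apply Lemma 17 and Theorem 9. ∎

### A.4 Proof of Proposition 13

Let $\xi\in\{0,\dots,h-1\}^J$ be a vector of secrets. A *guess* asks whether $\xi_j=v$.

**Lemma 18.** *Let $h\ge8$. Let $(M_\xi)$ be targets with outputs 0 and 1 that satisfy the following conditions.*

*(a) For each word $w$, either $M_\xi(w)=0$ for all $\xi$, or there is a fixed list of guesses such that $M_\xi(w)=1$ exactly when all of them succeed.*

*(b) For each $j$, the values $\xi_1,\dots,\xi_{j-1}$ determine words $w_0,\dots,w_{h-1}$ such that $M_\xi(w_v)=1$ exactly when $v=\xi_j$.*

*Then a learner with at most $Q\le Jh/16$ output queries makes at least $J/2$ equivalence queries in expectation, for some $\xi$ and some oracle.*

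*Proof.* Choose $\xi$ uniformly. We describe an oracle that accesses $\xi$ only by guesses and by disclosing individual secrets. An index is *open* until its secret has been guessed correctly or disclosed. Guesses on closed indices have known answers and are not counted.

For an output query, the oracle goes through the list in (a) until a guess fails. For an equivalence query on $H$, it takes the least open index $j$ and the words in (b).

- If $H(w_v)\ne1$ for all $v$, it discloses $\xi_j$ and returns $w_{\xi_j}$.
- Otherwise, it guesses the least $v$ with $H(w_v)=1$. On failure, it discloses $\xi_j$ and returns $w_v$. On success, it repeats with the next open index.

When no index is open, it gives any correct answer. All these answers are correct for $M_\xi$.

An output query causes at most one failed guess, and every other guess is followed by the closing of its index. So there are at most $Q+J$ guesses.

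Conditional on the history, an open secret is uniform on its values not yet excluded. A guess on an index with fewer than $h/2$ earlier failures thus succeeds with probability at most $2/h$. Failures on an index that remains open come from output queries. Hence at most $2Q/h$ indices are ever open with $h/2$ or more failures. The expected number of successful guesses is therefore at most
$$\frac{2(Q+J)}h+\frac{2Q}h\le\frac J2.$$

The oracle says "true" only when all $J$ indices are closed, and each equivalence query discloses at most one secret. So the expected number of equivalence queries is at least $J/2$. Averaging gives a fixed $\xi$ with the same bound. ∎

*Proof of Proposition 13.* Take a partition with as many cells as needed below, and choose one character from each cell. Our targets depend only on the cells of the input characters, so we describe them over this finite alphabet. One character is called $\#$, and the others are *data characters*.

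In each construction, a secret chooses one word from a set of $h$ words, and different secrets have disjoint sets. The target outputs 1 exactly on the chosen words. Conditions (a) and (b) then hold.

For items 1 and 3, put $r=\lfloor(n-1)/2\rfloor\ge n/4$. The chosen words have the form $\#^ix\#^{i'}$, where $0\le i<r$, $1\le i'\le r$, and $x$ is a data character. Different chosen words have different pairs $(i,x)$.

Such a target has an s-MA with states $p_0,\dots,p_{r-1}$ and $f_0,\dots,f_r$, where $p_0$ is initial and $f_0$ is a sink. On $\#$, it moves from $p_i$ to $p_{i+1}$ for $i<r-1$, and from $f_i$ to $f_{i-1}$ for $i\ge1$. Each chosen word adds a transition from $p_i$ to $f_{i'}$ on $x$. All other transitions go to $f_0$. Only the transition from $f_1$ on $\#$ outputs 1. This uses $2r+1\le n$ states.

*Item 1.* Put $g=512q$ and $J=\lfloor\ell/\log g\rfloor$. We may assume $J\ge1$, and then $\kappa\ge\ell\ge10J$. Put $\beta=\lfloor(\kappa-2)/J\rfloor$, so that $J\beta\ge\kappa-2-J\ge\kappa/2$.

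Take $J$ groups of data characters, each consisting of $g$ blocks of size $\beta$. The $j$-th secret chooses a word whose data character lies in group $j$. Thus $h=g\beta r^2$, and
$$Jh\ge\frac\kappa2\cdot512q\cdot\frac{n^2}{16}\ge16Q.$$

For each choice of one block per group, $\mathcal F$ contains one partition. Its cells are $\#$, the individual characters of the chosen blocks, and the union of all remaining characters. There are $g^J\le2^\ell$ such partitions, each with $J\beta+2\le\kappa$ cells. Every target has one of them as an abstraction.

*Item 2.* Take $\kappa-1$ data characters and $J=\lfloor(n-1)/c\rfloor$. The $j$-th secret chooses a word $\#^{j-1}x_1\cdots x_c$ with data characters $x_1,\dots,x_c$. Then $h=(\kappa-1)^c\ge16Q$. The target needs a chain of $J$ states, another $c-1$ states per chosen word, and a sink. This makes $Jc+1\le n$ states.

*Item 3.* Take $\kappa-1$ data characters, and use one secret for each pair $(i,x)$ to choose $i'$. Then $J=(\kappa-1)r$, $h=r\ge8$, and $Jh\ge(\kappa-1)n^2/16\ge16Q$.

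Lemma 18 gives all three bounds. Its proof uses the budget only while an index is open. During that time, all counterexamples have length at most $n$. ∎

### A.5 Proof of Proposition 14

Use a refining selector whose cells are the minterms of the thresholds found so far. These cells are boxes. When it needs a character from a cell, the selector takes the least corner.

A conflict $a$ comes with words $u,v$ such that $\chi(x)=M(uxv)$ differs on $a$ and $\rho(a)$. Join these two points by a shortest lattice path that adjusts the coordinates in order. The path stays in their box and has length at most $dN$.

Binary search finds neighbours $y$ and $y+e_j$ on the path with different values of $\chi$, using at most $\lceil\log dN\rceil$ queries. The only threshold separating them is $x_j\ge y_j+1$. It is therefore one of the $k$ tests. It is new because both points lie in one cell. Refine by this test.

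There are thus at most $k$ conflicts, and all coordinates in $X$ remain at most $N$. The characters chosen by the selector lie in distinct final cells, so $t\le\kappa+k$. Every step takes polynomial time, and Theorem 9 gives the query bounds. ∎

### A.6 Proof of Theorem 15

We use three standard polynomial-time procedures:

- linear programming [22];
- finding the fraction with denominator at most a given bound that is closest to a given rational, by continued fractions [22];
- finding an integer solution of a system of linear inequalities in a fixed number of variables, or deciding that none exists [17].

Let $c^1,\dots,c^k$ be the hidden forms.

**The partition.** Our refining selector keeps a finite set $V\subset\mathbb Z^{d+1}$, initially empty. For each non-empty $U\subseteq V$ with $|U|\le d$, it fixes an integer basis of $U^\perp$. The cells are the non-empty sign classes of all these basis vectors, read as forms. Cells are convex, and for every such $U$,
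$$x,x'\text{ lie in one cell and }\hat x\in\operatorname{span}U\quad\Longrightarrow\quad\hat x'\in\operatorname{span}U.\tag{2}$$

**Finding a point on a hidden hyperplane.** Let $a$ be a conflict and $r=\rho(a)$. We know words $u,v$ such that $\chi(x)=M(uxv)$ differs on $a$ and $r$. Put $p(\tau)=(1-\tau)r+\tau a$.

Multiply $\hat a$ and $\hat r$ by a common denominator, and let $R$ bound the absolute values of the resulting entries. A $b$-bit form $c$ with $c\cdot\hat a\ne c\cdot\hat r$ vanishes on $p(\tau)$ exactly at
$$\tau=\frac{c\cdot\hat r}{c\cdot\hat r-c\cdot\hat a}.$$
This fraction has denominator at most $Z=2(d+1)2^bR$.

Using $O(\log Z)$ output queries, bisect $[0,1]$ to obtain $\tau_0<\tau_1$ with $\tau_1-\tau_0<Z^{-2}$ and $\chi(p(\tau_0))\ne\chi(p(\tau_1))$. Some hidden form $c^i$ has different signs at these two points. Therefore
$$c^i\cdot\hat a\ne c^i\cdot\hat r,\tag{3}$$
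and $c^i$ vanishes at $p=p(\tau^*)$ for some $\tau^*\in[\tau_0,\tau_1]$.

Distinct fractions with denominators at most $Z$ differ by at least $Z^{-2}$. So $\tau^*$ is the only such fraction in the interval, and we compute it as the one closest to the midpoint.

**Updating $V$.** Adding $p$ itself could make bit sizes grow from one conflict to the next. Instead, let $L$ be the span of all $b$-bit forms that vanish at $p$.

We compute a basis of $L$ consisting of $b$-bit forms. Given an independent set $B$ of them, compute an integer basis of $B^\perp$. For each vector $z$ in that basis, search for an integer vector $c$ with
$$\|c\|_\infty\le2^b,\qquad c\cdot\hat p=0,\qquad c\cdot z\ge1.$$
The forms are closed under negation, so one of these searches succeeds exactly when $B$ does not span $L$. We then add $c$ to $B$ and repeat.

Add an integer basis of $L^\perp$ to $V$. By Cramer's rule, its entries can be chosen with $O(d(b+\log 2d))$ bits. Since $c^i\in L$, this basis has at most $d$ vectors, and
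$$\hat p\in L^\perp\subseteq(c^i)^\perp.\tag{4}$$

**Counting conflicts.** For each $j$, put $\Phi_j=\dim\operatorname{span}\big(V\cap(c^j)^\perp\big)$. This number never decreases and is at most $d$. We claim that the update increases $\Phi_i$.

Suppose it does not. Choose a maximal independent subset $U$ of $V\cap(c^i)^\perp$ before the update. Then $|U|\le d$, and (4) gives $\hat p\in\operatorname{span}U$. By convexity, $p$ lies in the same old cell as $a$ and $r$. By (2), both $\hat a$ and $\hat r$ lie in $\operatorname{span}U\subseteq(c^i)^\perp$. This contradicts (3).

Hence there are at most $dk$ conflicts, and Theorem 9 gives $E\le n+dk$.

**Running time.** We have $|V|\le d^2k$. For fixed $d$, the partition is defined by $O(k^d)$ forms of $O(b+1)$ bits and has $O(k^{d^2})$ cells. Inserting one form at a time and using linear programming, we list the cells and find a point of polynomial bit size in each.

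Every member of $X$ is such a point or a character from a counterexample. The words of $S$ have length less than $n$ and consist of characters from counterexamples. The suffixes in the tree are suffixes of counterexamples. Thus $\log Z$, the sizes of all queries and the total running time are polynomial. ∎

### A.7 Proof of Proposition 16

*Item 1.* Put $h=\lfloor2^b/k\rfloor$ and $Y_i=\{(i-1)h+1,\dots,ih\}$. Choose $y_{ij}\in Y_i$ independently and uniformly for $1\le i\le k$ and $0\le j<d$. Put $\lambda_j(x)=x_j$ for $1\le j<d$, and $\lambda_0(x)=1-\sum_{j=1}^{d-1}x_j$.

The target outputs 1 exactly on the union of the hyperplanes
$$x_d=\sum_{j=0}^{d-1}\lambda_j(x)\,y_{ij},\qquad i=1,\dots,k.$$
Each is given by a $b$-bit form. Let $z_j(y)$ be the point with $\lambda_j=1$, all other $\lambda$ equal to 0, and last coordinate $y$. For $y\in Y_i$, the output on $z_j(y)$ is 1 exactly when $y=y_{ij}$.

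Fix the learner's random bits. We simulate its run until $dk$ equivalence queries have been answered or it exceeds its budget.

- For an output query with last character $x$, answer 1 exactly when some equation holds at $x$ and has zero coefficients on all undisclosed values.
- For an equivalence query on $H$, take the next undisclosed $y_{ij}$. If $H(z_j(y))=1$ for some $y\in Y_i$, return the point with the least such $y$. Otherwise, return $z_j(y_{ij})$. In both cases, disclose $y_{ij}$.

The answers depend only on disclosed values. So each query is independent of the values that are undisclosed when it is made.

An equation with a non-zero coefficient on an undisclosed value holds with probability at most $1/h$. An output answer is therefore wrong with probability at most $k/h$. A returned point fails to be a counterexample with probability at most $1/h$. The total probability of a wrong answer is at most $k(Q+d)/h<1$.

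For some target, all answers are thus correct. On this target the learner receives $dk$ counterexamples, and it needs one more equivalence query to stop.

*Item 2.* Put $h=16Q$ and $k'=\lfloor k/3\rfloor$, and let $g$ be the minimum in the statement. We may assume $g\ge1$. Take secrets $\xi_{ij}\in\{0,\dots,h-1\}$ for $0\le i<k'$ and $1\le j\le g$, ordered lexicographically. Put
$$C_i=ih^g+\sum_{j=1}^g\xi_{ij}h^{g-j}.$$

The target outputs 1 on $(x,y)$ exactly when $x\in\{h,h^2,\dots,h^g\}$ and $0\le C_ix-h^gy<h^g$ for some $i$. It is generated by $g+2k'\le k$ forms, whose entries have absolute value at most $kh^g\le2^b$.

For $x=h^j$, the inequalities say that
$$y=ih^j+\sum_{l=1}^j\xi_{il}h^{j-l}.$$
A point $(h^j,y)$ therefore determines $i$ and the required values of $\xi_{i1},\dots,\xi_{ij}$. This is condition (a) of Lemma 18. Varying the last digit gives the $h$ words in condition (b). The lemma, with $J=k'g$, gives the bound. ∎
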